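# Memorization and Generalization in Wide Quadratic Networks: an Exact Solution of Gradient Descent and a Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples gradient descent needs before a wide one-hidden-layer network with quadratic activations begins to generalize. The data are $n$ Gaussian inputs in dimension $d$, labelled by a teacher with $m^*$ orthonormal or Gaussian hidden units, where $\mathrm{polylog}\,d\le m^*\le d/\mathrm{polylog}\,d$. The student has any width $m\ge d$. It is trained by unregularized gradient flow from a Gaussian initialization of any polynomial scale. We prove that there is a sharp transition at $n=2m^*d$. Below it, the training loss vanishes exponentially fast, yet at no time does the student predict better than a constant. Above it, the final test error is at most a fraction $2m^*d/n$ of the error of the best constant. The proof solves the dynamics: in operator norm, the weights follow the exponential of one explicit random matrix, with a coefficient given by a scalar differential equation. Below the threshold this holds for all times, which identifies the interpolator that gradient descent selects. For $n>m^*d/2$ the leading eigenvectors of a very wide student already correlate with the teacher, although its predictions gain nothing from them.

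## 1 Introduction

A network with more parameters than training samples can fit its data in many ways. Some fits capture the rule that produced the labels, and others only store the labels. The loss landscape does not say which one training returns. To find out, one has to follow the dynamics to the end. This is difficult when the weights move far from their initial values and the same samples are used many times.

Sarao Mannelli, Vanden-Eijnden and Zdeborová [1] took the teacher-student model with quadratic activations as a test case. They showed that gradient descent (GD) reaches zero training loss when the student width $m$ is at least the dimension $d$. By counting constraints, they predicted that GD can recover a teacher of width $m^*$ once the number of samples exceeds
$$n_c=d(m^*+1)-\tfrac12m^*(m^*+1).\tag{1}$$
This is roughly the number of parameters of the teacher. They also pointed to tight generalization results for over-parametrized networks as an open problem. Their approach asks when the teacher is the only fit, so it leaves open what GD does when there are others.

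We answer this question when $1\ll m^*\ll d$, up to logarithmic margins. We find a phase in which GD purely memorizes, and it extends to twice the value (1).

**Main contributions:** Write $\alpha=n/(m^*d)$.

- We prove that the generalization threshold of GD is $\alpha=2$. For $\alpha<2$ the student learns nothing, whatever its width $m\ge d$, its polynomial initialization scale and its stopping time. For $\alpha>2$ its final relative test error is at most $2/\alpha$.
- We show that the bound $2/\alpha$ holds for every network that fits the data. So GD memorizes for as long as memorization is possible.
- We solve GD on the empirical loss in operator norm. The solution holds on bounded intervals of rescaled time for every $\alpha$, and for all times when $\alpha<2$. It gives the training curve and the implicit bias explicitly.
- We show that for $1/2<\alpha<2$ the weights of a very wide trained student contain the teacher's subspace, with overlap $1-1/(2\alpha)$.

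Sec. 2 defines the model. Sec. 3 states the threshold, Sec. 4 the solution of the dynamics, and Sec. 5 the result on the trained weights. The proofs are in the appendix.

**Related works:** The absence of bad local minima for $m\ge d$ goes back to [2, 3]. Later sharp results concern convex or regularized estimators. Abbasi, Salehi and Hassibi [4] place exact recovery by trace minimization at $3m^*d$ samples. Erba, Troiani, Zdeborová and Krzakala [5] characterize the global minimizer with weight decay when $m^*\propto d$, and observe that (1) fails in that regime. These results do not say which interpolator unregularized GD selects.

The closest work on the dynamics is by Martin, Biroli and Bach [6]. They derive non-rigorous mean-field equations for a Gaussian surrogate of the model, with centered activations and $m^*\propto d$. They analyze the long-time limit under weight decay, and conjecture a perfect recovery threshold without it. Montanari and Urbani [7] predict, for other two-layer networks with a large second layer, that GD can interpolate by moving orthogonally to the teacher. We prove a phenomenon of this kind, with its exact threshold.

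Rigorous analyses of the dynamics cover the population loss [1, 8], one-pass stochastic GD [9], and bounded widths over bounded times [10]. Recovery from small initialization [11, 12] is proved with at least of order $(m^*)^2d$ samples, and for quadratic networks [11] uses a modified algorithm. The value $\alpha=1/2$ is the known weak recovery threshold of spectral and Bayesian methods [13, 14, 15]. What is new in Sec. 5 is that GD computes the spectral estimator.

Several ideas in our proofs have precedents. Our solution has the form of the zero-temperature dynamics of the spherical Sherrington–Kirkpatrick model [16]. Concentration through Lipschitz dependence on the disorder is used for spin glass dynamics in [17]. Stöger and Zhu [18] address the decoupling problem of our Lemma A.2 by a different method, for Gaussian sensing matrices and spectral initialization. The proof of Theorem 3.1 combines Maurey's sampling argument, a replacement argument in the style of [19, 20], and Gordon's inequality.

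## 2 Problem formulation

We use the model of [1]. The teacher and the student compute
$$f_*(x)=\frac1{m^*}\sum_{i=1}^{m^*}(x\cdot w_i^*)^2=x^TA^*x,\qquad f(x)=\frac1m\sum_{j=1}^m(x\cdot w_j)^2=x^TAx .$$
Here $A=WW^T$ and $W=m^{-1/2}[w_1,\dots,w_m]$. The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,I_d)$ vectors, and $y_k=f_*(x_k)$. The empirical and population losses are
$$E_n(A)=\frac1{2n}\sum_{k=1}^n(x_k^TAx_k-y_k)^2,\qquad E(A)=\|A-A^*\|_F^2+\tfrac12\big(\operatorname{tr}(A-A^*)\big)^2 .$$
By GD we mean the flow
$$\frac{dW}{dt}=-\nabla E_n(A)\,W.\tag{2}$$
An *interpolator* is a matrix $A\succeq0$ with $E_n(A)=0$. We measure errors relative to the variance of the labels:
$$\mathcal E_n=E_n/\|A^*\|_F^2,\qquad \mathcal E=E/\|A^*\|_F^2 .$$
The best constant predictor has relative test error $1$.

After rescaling the weights and time, we may assume $\operatorname{tr}A^*=1$. Let $P$ be the orthogonal projector onto the range of $A^*$. We fix $\alpha,\kappa>0$, let $d\to\infty$, and assume the following throughout.

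1. **Sizes.** $n/(m^*d)\to\alpha$ and $\log^{c_0}d\le m^*\le d/\log^{c_0}d$, where $c_0$ is a sufficiently large absolute constant.
2. **Teacher.** $A^*$ has rank $m^*$, and $\|m^*A^*-P\|\le\kappa\sqrt{m^*/d}$.
3. **Student.** $m\ge d$. The $w_j(0)$ are i.i.d. $\mathcal N(0,b_0I/d)$, independent of the data, with $d^{-\kappa}\le b_0\le d^{\kappa}$.

The second assumption covers both teachers used in [1]. It holds for orthonormal hidden units, and with high probability for i.i.d. Gaussian ones. The symbol $\|\cdot\|$ denotes the operator norm of a matrix or the Euclidean norm of a vector. Limits in $d$ are in probability, and "w.h.p." means with probability tending to one.

## 3 Geometry of the Interpolators and Generalization Threshold

We start with a bound that does not involve the algorithm.

**Theorem 3.1 (All interpolators).** *For every $\alpha>0$ and $\eta>0$, w.h.p. every interpolator satisfies $\mathcal E(A)\le 2/\alpha+\eta$.*

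So for $\alpha>2$ a network cannot fit the data without learning. For $\alpha<2$ this worst-case bound is uninformative, and one might expect the implicit bias of GD to do better. Our main result is that it does not.

**Theorem 3.2 (Sharp threshold for GD).** *Almost surely, $A(t)$ converges to an interpolator $A_\infty$ as $t\to\infty$.*

*(i) If $\alpha<2$, then*
$$\mathcal E(A_\infty)\to1\qquad\text{and}\qquad\inf_{t\ge0}\mathcal E(A(t))\to1 .$$
*Moreover, there is a constant $C$ such that w.h.p. $\operatorname{tr}(PA(t))\le C\,\frac{m^*}{d}\operatorname{tr}A(t)$ for all $t\ge0$.*

*(ii) If $\alpha>2$, then for every $\eta>0$, w.h.p. $\mathcal E(A_\infty)\le2/\alpha+\eta$.*

Below the threshold, the share of the student's weight in the teacher's subspace therefore stays within a constant factor of its value for random weights. In our regime (1) reads $\alpha=1$. For $1<\alpha<2$, where (1) predicts exact recovery, GD does not even beat a constant.

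The theorem locates the onset of generalization. It does not give the exact test error for $\alpha>2$, and it does not cover bounded $m^*$.

## 4 Exact Solution of Gradient Descent on the Empirical Loss

Part (i) of Theorem 3.2 follows from a description of the whole trajectory. Define
$$M=\frac1d\sum_{k=1}^n(y_k-1)\,x_kx_k^T,\qquad\sigma^2=2\alpha .$$
Let $Z$ be the Laplace transform of the semicircle law on $[-2\sigma,2\sigma]$, and let $\beta$ be defined from it:
$$Z(\rho)=\frac{I_1(2\sigma\rho)}{\sigma\rho},\qquad\beta(\rho)=1-\frac{Z'(\rho)}{\sigma^2Z(\rho)} .$$
Here $I_1$ is the modified Bessel function. In the rescaled time $s=td/n$, let $\rho(s)$ solve
$$\frac{d\rho}{ds}=2\beta(\rho),\qquad\rho(0)=0.\tag{3}$$

The ratio $Z'/Z$ is the mean of the exponentially tilted semicircle law, so it increases strictly from $0$ to $2\sigma$. Hence $\beta$ decreases from $1$ to $1-\sqrt{2/\alpha}$. It has a zero $\rho_\infty$ exactly when $\alpha<2$, and in that case $\rho(s)\uparrow\rho_\infty$.

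The overall scale of the student relaxes much faster, along the logistic curve $b=\big(1+(b_0^{-1}-1)e^{-2t}\big)^{-1}$. Since (2) multiplies $W$ on the left and $W(0)$ has rank $d$, there is a unique $d\times d$ matrix $\Phi$ with
$$W=\sqrt{b/b_0}\;\Phi\,W(0).$$
We now regard $b$, $\Phi$ and $A$ as functions of $s$.

**Theorem 4.1 (Exact solution).** *For every $\alpha>0$ and $0<s_0<T<\infty$,*
$$\sup_{0\le s\le T}\Big\|\Phi(s)-\frac{e^{\rho(s)M/2}}{\sqrt{Z(\rho(s))}}\Big\|\to0,\tag{4}$$
$$\sup_{s_0\le s\le T}\Big(\big|\mathcal E_n(A(s))-\beta(\rho(s))^2\big|+\big|\mathcal E(A(s))-1\big|\Big)\to0.\tag{5}$$
*If $\alpha<2$, both statements hold with $T=\infty$. In that case there are also constants $c,C>0$ such that w.h.p. $\mathcal E_n(A(s))\le Ce^{-cs}$ for all $s\ge1$.*

For $\alpha<2$, the whole effect of training is thus to multiply the initial weights by $e^{\rho_\infty M/2}$ and to normalize them. This is not lazy training. The weights change at order one, and $\rho_\infty$ diverges as $\alpha\uparrow2$.

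For $\alpha>2$, the training error first falls to a plateau at height $(1-\sqrt{2/\alpha})^2$ while the test error stays at $1$. The generalization guaranteed by Theorem 3.2 arrives only after a rescaled time that diverges with $d$.

The main difficulty is to bound the operator norm of $\nabla E_n=\frac1n\sum_kr_kx_kx_k^T$, where the residuals $r_k$ depend on all the data. Bounds that are uniform over $r$ lose at least a factor $\sqrt{m^*}$. We show that, as long as the gradient has stayed under control, the residuals are a Lipschitz and symmetric function of the data. We then show that any such function obeys the same norm bound as residuals that are independent of the inputs. The two statements together keep the gradient under control.

## 5 Probing the Trained Weights with Their Spectrum

The matrix $M$ is the one used by spectral estimators, so the memorizing student is not devoid of information.

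**Theorem 5.1.** *Let $1/2<\alpha<2$ and $m/d\to\infty$. Let $\hat P$ be the projector onto the $m^*$ leading eigenvectors of $A_\infty$. Then*
$$\frac{\operatorname{tr}(\hat PP)}{m^*}\to q:=1-\frac1{2\alpha},\qquad\mathcal E\Big(q\,\frac{\hat P}{m^*}+(1-q)\frac Id\Big)\to1-q^2 .$$

The informative eigenvalues of $A_\infty$ are of order $1/d$, and they would have to reach order $1/m^*$ to affect predictions. GD stops amplifying them once the training loss has vanished. It needs four times more samples to use the teacher's subspace than to find it. Just below $\alpha=2$, reweighting the trained directions lowers the test error from $1$ to about $7/16$ without another look at the data.

## A Proofs and Technical Lemmas

### A.1 Notation and standard tools

Set
$$\ell=\log d,\qquad\epsilon=(m^*)^{-1/2},\qquad\delta=d/n\asymp\epsilon^2,\qquad\theta=\epsilon+\sqrt{m^*/d}.$$
Note that $d^{-1/2}\le\epsilon\theta$ and $\sqrt n/d\le C\theta$. The constants $c,C$ do not depend on $d$. The letter $L$ stands for any quantity $C\ell^p$ with an absolute exponent $p$, and may change from line to line. We take $c_0$ so large that $L\theta\to0$ for every $L$ that occurs. "W.o.p." means that the failure probability is smaller than every power of $1/d$.

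Let $\xi_k=x_k/\sqrt d$, let $\Xi$ be the matrix with rows $\xi_k$, and let $\tau=\frac1d\operatorname{tr}$. For symmetric $Q$ and $g\in\mathbb R^n$, put
$$\mathcal AQ=(\xi_k^TQ\xi_k)_{k\le n},\qquad\Gamma(g)=\sum_kg_k\xi_k\xi_k^T,\qquad\Sigma=\delta\,\Gamma(\mathbf 1).$$
The map $\Gamma$ is the adjoint of $\mathcal A$. We write $\bar g$ for the average of the entries of $g$, and $\Pi g=g-\bar g\mathbf 1$. With $h=y-\mathbf 1$ we have $M=\Gamma(h)$, and w.o.p. $\|h\|^2/d=\sigma^2+o(1)$. The matrix $U_0=\sqrt{d/b_0}\,W(0)$ has i.i.d. $\mathcal N(0,1/m)$ entries.

Besides textbook inequalities, we use four tools.

**(T1)** (Bernstein's inequality on a net, see [21].) Let $x_k\in\mathbb R^p$ be independent with bounded sub-Gaussian norms, and let $g$ be deterministic. With probability at least $1-2e^{-u}$,
$$\Big\|\sum_kg_k(x_kx_k^T-\mathbb Ex_kx_k^T)\Big\|\le C\big(\sqrt{p+u}\,\|g\|+(p+u)\|g\|_\infty\big).$$

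**(T2)** ([21, Thm. 5.62].) Let $\mathsf G$ be the Gram matrix of $n\le p$ independent unit vectors in $\mathbb R^p$, each with second moment $I/p$. Then
$$\mathbb E\|\mathsf G-I\|\le C\Big(\log n\;\mathbb E\max_j\sum_{k\ne j}\mathsf G_{jk}^2\Big)^{1/2}.$$

**(T3)** ([22, Thm. 1.1].) Let $H_j\succeq0$ be independent $n\times n$ matrices with $\|H_j\|\le R$ and $\sum_j\mathbb EH_j\succeq\mu I$. Then $\sum_jH_j\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/(8R)}$.

**(T4)** (Gordon's inequality [23, 24].) Let $\mathcal K\subset\mathbb R^p\times\mathbb R^n$ be compact. Let $H\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^p$ have independent standard Gaussian entries. For every real $u$,
$$\mathbb P\Big(\min_{(v,w)\in\mathcal K}\|Hv-w\|\le u\Big)\le2\,\mathbb P\Big(\min_{(v,w)\in\mathcal K}\big\{\big\|\|v\|g-w\big\|-g'\cdot v\big\}\le u\Big).$$

An *instance* is any triple $\omega=(y,\Xi,U_0)$. Its labels need not come from a teacher. Permutations of the samples act on $(y,\Xi)$, and orthogonal maps of $\mathbb R^d$ act on $(\Xi,U_0)$. We call an instance *regular* if
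$$\begin{gathered}\|h\|_\infty\le\ell\epsilon,\qquad|\bar y-1|\le\ell\epsilon/\sqrt n,\qquad\max_k\big|\|\xi_k\|^2-1\big|\le\ell/\sqrt d,\\ \|\Sigma-I\|\le3\sqrt\delta,\qquad\|U_0\|\le3,\qquad|\tau(U_0U_0^T)-1|\le\epsilon,\end{gathered}\tag{A.1}$$
and, for all $Q$ and $g$,
$$\|\Pi\mathcal AQ\|\le2\|Q\|_F,\qquad\|\Gamma(g)\|_F\ge\tfrac12\|g\|.\tag{A.2}$$
Both actions preserve regularity.

**Lemma A.1.** *The random instance satisfies (A.1) w.o.p. and is regular w.h.p.*

*Proof.* The bounds (A.1) are standard Gaussian tail estimates.

For (A.2), let $T_k=\xi_k\xi_k^T/\|\xi_k\|^2-I/d$. These matrices have squared Frobenius norm $1-1/d$. Their second moment is a multiple of the identity on the space of traceless symmetric matrices. Also $\mathbb E\max_{j\ne k}\langle T_j,T_k\rangle^2\le C\ell^2/d^2$. By (T2), their Gram matrix is $I+o(1)$ in operator norm w.h.p.

We have $(\mathcal AQ)_k=\|\xi_k\|^2\big(\langle T_k,Q\rangle+\tau(Q)\big)$. After applying $\Pi$, the second term has norm at most $|\tau(Q)|\,\ell\sqrt{n/d}\le L\theta\|Q\|_F$. This gives the first bound. The second follows because the traceless part of $\Gamma(g)$ is $\sum_kg_k\|\xi_k\|^2T_k$. $\square$

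### A.2 A norm bound for stable residuals

**Lemma A.2.** *Let $\Omega$ be a set of instances that is invariant under both actions. Let $g:\Omega\to\mathbf 1^\perp\subset\mathbb R^n$ be invariant under orthogonal maps and equivariant under permutations. Suppose that, for some $1\le\Lambda\le L$,*
$$\|g(\omega)-g(\omega')\|\le\Lambda\|y-y'\|+L\big(\|\Xi-\Xi'\|_F+\|U_0-U_0'\|_F\big).\tag{A.3}$$
*Then w.o.p. the random instance either lies outside $\Omega$ or satisfies*
$$\|g\|_\infty\le C\Lambda\ell\epsilon,\qquad\|\Gamma(g)\|\le C_1\frac{\|g\|}{\sqrt d}+L\theta,$$
*where $C_1$ depends only on $\alpha$.*

*Proof.* **Extension.** The right side of (A.3) is within a factor $\sqrt3$ of a Hilbert norm. We extend $g$ to all instances by Kirszbraun's theorem, average the extension over the two group actions, and apply $\Pi$. So we may assume that $g$ is defined everywhere, with the same properties up to this factor.

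**Conditioning.** Work in an eigenbasis of $A^*$, with eigenvalues $\lambda_i$. Write $x_k=(a_k,z_k)\in\mathbb R^{m^*}\times\mathbb R^{d-m^*}$, and condition on the numbers $y_k^\circ=\|a_k\|^2/m^*$. W.o.p. they satisfy $\|y^\circ-\mathbf 1\|_\infty\le\ell\epsilon$ and $\|y^\circ-\mathbf 1\|\le2\sqrt{\alpha d}$. All probabilities below are conditional on such a $y^\circ$.

The $a_k$ are now independent and uniform on spheres of radius at most $\sqrt{2m^*}$. The joint law of the $x_k$ and of $\sqrt m\,U_0$ is a product of such spheres and standard Gaussians. It therefore satisfies a logarithmic Sobolev inequality with an absolute constant. Since $m\ge d$, every real Lipschitz function $F$ of $(\Xi,U_0)$ obeys
$$\mathbb P\big(|F-\mathbb EF|>u\operatorname{Lip}(F)/\sqrt d\big)\le2e^{-cu^2}.\tag{A.4}$$

We have $y_k-y_k^\circ=x_k^T(A^*-P/m^*)x_k$ and $\|A^*-P/m^*\|\le\kappa/\sqrt{m^*d}$. So $y$ is a $C$-Lipschitz function of $\Xi$, and $g$ is an $L$-Lipschitz function of $(\Xi,U_0)$. Write $g=\mu+e$ with $\mu=\mathbb Eg$. By (A.4), w.o.p.
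$$\|e\|_\infty\le R:=L/\sqrt d .$$

**The mean.** By equivariance, exchanging $y_k^\circ$ and $y_l^\circ$ exchanges $\mu_k$ and $\mu_l$. We can perform this exchange by rescaling $a_k$ and $a_l$. That moves $y$ by at most $C\ell\epsilon$, and $\Xi$ by at most $C\ell/\sqrt d$. Hence $|\mu_k-\mu_l|\le C\Lambda\ell\epsilon$. Since $\sum_k\mu_k=0$, the same bound holds for $\|\mu\|_\infty$. This proves the first claim.

Next, $\mathbb E\Gamma(\mu)=d^{-1}\langle\mu,y^\circ-\mathbf 1\rangle P$ has norm at most $2\sqrt\alpha\,\|\mu\|/\sqrt d$. By (T1) and $\|e\|\le R\sqrt n$, w.o.p.
$$\|\Gamma(\mu)\|\le C_1\|\mu\|/\sqrt d+C\|\mu\|_\infty\le C_1\|g\|/\sqrt d+L\theta .$$

**The fluctuation.** It remains to prove $\|\Gamma(e)\|\le L\theta$. Let $\tilde e$ be $e$ with its entries clipped to $[-R,R]$. Then $\tilde e=e$ w.o.p., and each $\mathbb E\tilde e_k$ is smaller than every power of $1/d$. For a unit vector $v$, define
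$$F_v=\frac1d\sum_k\tilde e_k\min\{(x_k\cdot v)^2,\ell^2\}.$$
Its Lipschitz constant is at most $d^{-1}(\ell^2\sqrt n\,L+2\ell R\sqrt{nd})\le L\theta$. Apply (A.4) with $u=C\sqrt d$. W.o.p. we get $|F_v-\mathbb EF_v|\le L\theta$ for all $v$ in a $\frac14$-net of the sphere.

There are at most $e^{Cd}$ sets $J$ of $\lfloor d/\ell\rfloor$ samples. By (T1), w.o.p. $\|\sum_{k\in J}x_kx_k^T\|\le Cd$ for all of them. On this event, for every $v$, fewer than $d/\ell$ samples have $|x_k\cdot v|>\ell$. Therefore $|v^T\Gamma(\tilde e)v-F_v|\le CR$. Off the event this difference is at most $R\|\Xi\|_F^2$, so the bound $CR$ also holds in expectation. It follows that w.o.p.
$$\|\Gamma(\tilde e)-D\|\le L\theta,\qquad D:=\mathbb E\Gamma(\tilde e).$$

Flipping the sign of one coordinate preserves the conditional law and the labels, so $D$ is diagonal. Let $i,j$ be both at most $m^*$ or both larger than $m^*$. Exchanging the coordinates $i$ and $j$ in $\Xi$ and $U_0$ preserves the conditional law. It affects $g$ only through the labels, and it changes $y_k$ by $\pm(\lambda_i-\lambda_j)(x_{ki}^2-x_{kj}^2)$. By (A.3) and Cauchy–Schwarz,
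$$|D_{ii}-D_{jj}|\le C\Lambda|\lambda_i-\lambda_j|\,n/d\le L\theta .$$
The average of $D_{ii}$ over $i\le m^*$ is $d^{-1}\sum_ky_k^\circ\,\mathbb E\tilde e_k$, which is negligible. The average over $i>m^*$ is
$$\frac1d\sum_k\mathbb E\Big[\tilde e_k\frac{\|z_k\|^2}{d-m^*}\Big]=O\big(Rn\,d^{-3/2}\big)=O(L\theta^2).$$
Thus $\|D\|\le L\theta$. $\square$

By (A.1), $\|M-\Gamma(\Pi y)\|\le L/\sqrt d$. Applying the lemma to $g=\Pi y$ therefore gives, w.o.p.,
$$\|M\|\le C_2=C_2(\alpha).\tag{A.5}$$

### A.3 The outputs of the explicit solution

Put $\Phi_\rho=e^{\rho M/2}/\sqrt{Z(\rho)}$ and $B_\rho=\Phi_\rho U_0U_0^T\Phi_\rho$.

**Lemma A.3.** *W.o.p., uniformly for $\rho\ge0$ in a bounded interval, $\tau(e^{\rho M})=Z(\rho)+o(1)$, $\tau(B_\rho)=1+o(1)$, and*
$$\big\|\mathcal AB_\rho-\tau(B_\rho)\mathbf 1-(1-\beta(\rho))\,h\big\|_\infty=o(\epsilon).$$

*Proof.* Let $Z_d(\rho)=\tau(e^{\rho M})$. The matrix $M_k=M-h_k\xi_k\xi_k^T$ is independent of $\xi_k$, and w.o.p. it has norm at most $C_2+1$. Also $\tau(e^{uM_k})=Z_d(u)+O(1/d)$. Bernstein's inequality on a fine grid of values of $u$ gives, w.o.p. and uniformly in $k$ and bounded $u$,
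$$\xi_k^Te^{uM_k}\xi_k=Z_d(u)+O(L/\sqrt d).$$
Duhamel's formula reads
$$e^{\rho M}=e^{\rho M_k}+h_k\int_0^\rho e^{uM_k}\xi_k\xi_k^Te^{(\rho-u)M_k}\,du+O(h_k^2).$$
Writing $*$ for convolution on $[0,\rho]$, we obtain
$$\xi_k^Te^{\rho M}\xi_k=Z_d(\rho)+h_k\,(Z_d*Z_d)(\rho)+O(L\epsilon\theta).\tag{A.6}$$

Multiply (A.6) by $h_k/d$ and sum over $k$. The left side becomes $Z_d'(\rho)$. We have $d^{-1}\sum h_k=o(1)$, $d^{-1}\sum h_k^2=\sigma^2+o(1)$ and $d^{-1}\sum|h_k|\le C/\epsilon$. Hence
$$Z_d'=\sigma^2Z_d*Z_d+o(1),\qquad Z_d(0)=1 .$$
The Catalan recursion for the semicircle moments says that $Z'=\sigma^2Z*Z$. Gronwall's inequality gives $Z_d=Z+o(1)$.

Finally, $U_0$ is independent of the data and $m\ge d$. So w.o.p. $\xi_k^TB_\rho\xi_k$ and $\tau(B_\rho)$ differ from $\xi_k^T\Phi_\rho^2\xi_k$ and $\tau(\Phi_\rho^2)$ by $O(L/\sqrt d)$, uniformly in $k$ and $\rho$. Divide (A.6) by $Z$ and use $(Z*Z)/Z=1-\beta$. $\square$

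### A.4 Stability of the flow

Here $\omega$ is any regular instance, dots denote $d/ds$, and $S=\ell^2$. Put
$$U=\Phi U_0,\qquad B=UU^T,\qquad r=b\,\mathcal AB-y,\qquad\tilde r=\Pi r,\qquad F=\tau(\Sigma B).$$
Then $A=bB/d$, the vector $r$ holds the residuals, and $\bar r=bF-\bar y$. The flow exists for all times, because the loss decreases and $\Sigma\succ0$. From $\delta\dot b=2b(1-b)$ we get
$$\int_0^\infty|b-1|\,ds=\tfrac\delta2|\log b_0|\le C\delta\ell.\tag{A.7}$$

Equation (2) becomes $\dot\Phi=-G\Phi$, with
$$G=\Gamma(r)-\frac{b-1}\delta I=\nu\Sigma+\Gamma(\tilde r)+N,\tag{A.8}$$
$$\nu=\frac{b(F-1)}\delta,\qquad N=\frac{b-1}\delta(\Sigma-I)+\frac{1-\bar y}\delta\Sigma .$$
By (A.1) and (A.7), $\int_0^S\|N\|\le L\theta$ and $F(0)=1+O(\epsilon)$.

We have $\dot F=-2\tau(\Sigma GB)$, and $\nu$ has the sign of $\log F$. Since $\Sigma=I+o(1)$, for almost every $s$,
$$\frac d{ds}|\log F|+|\nu|\le3\|\Gamma(\tilde r)+N\| .$$
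So for $0\le s_1\le s\le S$,
$$|\log F(s)|+\int_{s_1}^s|\nu|\le|\log F(s_1)|+3\int_{s_1}^s\|\Gamma(\tilde r)\|+L\theta.\tag{A.9}$$

Fix a constant $K$. From now on $C$ and $L$ may depend on $K$, but $C_1$ and $C_2$ do not. For $s\le S$, let $\Omega_s$ be the set of regular instances with
$$\int_0^s\|\Gamma(\tilde r)\|\le K\qquad\text{and}\qquad\int_0^s\|\tilde r\|_\infty\le\ell^5\epsilon.\tag{A.10}$$
This set is invariant under both actions. On it, (A.7)–(A.9) give
$$\int_0^s(|\nu|+\|G\|)\le C,\qquad\sup_{[0,s]}\|\Phi\|\le C,\qquad\int_0^s\|r\|_\infty\le2\ell^5\epsilon.\tag{A.11}$$

**Lemma A.4.** *On $\Omega_s$, the map $\omega\mapsto\tilde r(s)/(1+b(s))$ satisfies (A.3) with $\Lambda=C\ell$.*

*Proof.* Take $\omega,\omega'\in\Omega_s$, and mark the objects built from $\omega'$ with primes. Put $V=U-U'$, $\Delta_y=\|y-y'\|$ and $\Delta_\Xi=\|\Xi-\Xi'\|_F$. By (A.11), $\|B-B'\|_F\le C\|V\|_F$.

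Since $GU-G'U'=\frac12(G+G')V+\frac12(G-G')(U+U')$,
$$\frac d{ds}\|V\|_F^2=-\langle V,(G+G')V\rangle-\langle G-G',B-B'\rangle .$$
Let $p=\mathcal A(B-B')$. Then $r-r'=bp+\eta$, where
$$\eta=b(\mathcal A-\mathcal A')B'-(y-y'),\qquad\|\eta\|\le Cb\Delta_\Xi+\Delta_y .$$
Also $G-G'=\Gamma(r-r')+(\Gamma-\Gamma')(r')$. The last term has Frobenius norm at most $(\|\Xi\|+\|\Xi'\|)\|r'\|_\infty\Delta_\Xi$, and $\|\Xi\|,\|\Xi'\|\le C/\epsilon$. Hence
$$\frac d{ds}\|V\|_F^2\le(\|G\|+\|G'\|)\|V\|_F^2-\langle bp+\eta,p\rangle+\frac C\epsilon\|r'\|_\infty\Delta_\Xi\|V\|_F .$$

When $b\ge\frac12$, the middle term is at most $\|\eta\|^2/(4b)\le C(b\Delta_\Xi^2+\Delta_y^2)$.

By (A.7), the times with $b<\frac12$ have measure at most $C\delta\ell$. At those times we bound the middle term by $\|\eta\|\|p\|$ and use (A.2):
$$\|p\|\le\|\Pi p\|+\sqrt n\,|\tau(\Sigma(B-B'))|\le C\|V\|_F/\epsilon .$$

Let $v=\sup_{[0,s]}\|V\|_F$. Gronwall's inequality and (A.11) give
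$$v^2\le C\big[\|U_0-U_0'\|_F^2+\ell^2(\Delta_\Xi^2+\Delta_y^2)+v\,(\ell^5\Delta_\Xi+\Delta_y)\big].$$
So $v\le C(\|U_0-U_0'\|_F+\ell\Delta_y+\ell^5\Delta_\Xi)$. Finally, $\|\tilde r-\tilde r'\|\le b\|\Pi p\|+\|\eta\|\le Cbv+\|\eta\|$ by (A.2). $\square$

For the random instance, let $s_*$ be the largest $s\le S$ with $\omega\in\Omega_s$.

**Lemma A.5.** *W.h.p., for all $s\le s_*$ and $\gamma\in\{0,\beta(\rho(s))\}$,*
$$\|\Gamma(\tilde r)+\gamma M\|\le C_1\frac{\|\tilde r+\gamma\Pi y\|}{\sqrt d}+(1+b)L\theta.\tag{A.12}$$
*Moreover, either $s_*=S$ or $\int_0^{s_*}\|\Gamma(\tilde r)\|=K$.*

*Proof.* For each fixed $s$, Lemma A.4 lets us apply Lemma A.2 on $\Omega_s$ to $g=(\tilde r+\gamma\Pi y)/(1+b)$. Up to time $s_*$, the time derivative of $g$ is bounded by a fixed power of $d$. A union bound over a polynomially fine grid of times therefore gives (A.12) for all $s\le s_*$.

The same argument gives $\|\tilde r\|_\infty\le C(1+b)\ell^2\epsilon$. The integral of this bound over $[0,S]$ is at most $C\ell^4\epsilon$. So the second inequality in (A.10) is strict at $s_*$, which proves the last claim. $\square$

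### A.5 Proof of Theorem 4.1

We work on the event where the instance is regular and (A.5) and Lemmas A.3 and A.5 hold. We abbreviate $\rho=\rho(s)$ and $\beta=\beta(\rho(s))\in(0,1]$, and put $\mathsf d(s)=\|\Phi(s)-\Phi_\rho\|$.

**Step 1: the weights on a bounded interval.** Take any constant $K\ge C_2\rho(T)/2+1$, and let $s\le\min(T,s_*)$. Define
$$Y=G-\nu I+\beta M=\big(\Gamma(\tilde r)+\beta M\big)+N+\nu(\Sigma-I),\qquad\mathsf R(s)=\int_0^s\|Y\| .$$
By (A.11), the last two terms of $Y$ contribute $o(1)$ to $\mathsf R$.

Write $\Phi=a\Psi$ with $a=\exp(-\int_0^s\nu)\asymp1$. Then $\dot\Psi=(\beta M-Y)\Psi$. Since $\int_0^s\beta=\rho/2$, Duhamel's formula gives $\|\Psi-e^{\rho M/2}\|\le C\mathsf R$. By Lemma A.3,
$$F=a^2\big(Z(\rho)+O(\mathsf R)+o(1)\big).$$
This determines $a$ up to the same errors, and we get
$$\mathsf d\le C\big(\mathsf R+|F-1|\big)+o(1).\tag{A.13}$$

Next, decompose
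$$\tilde r+\beta\Pi y=b\,\Pi\mathcal A(B-B_\rho)+b\big[\Pi\mathcal AB_\rho-(1-\beta)\Pi y\big]+(b-1)(1-\beta)\Pi y .$$
We have $\|B-B_\rho\|_F\le C\sqrt d\,\mathsf d$. By Lemma A.3, the bracket has norm $o(\epsilon\sqrt n)=o(\sqrt d)$. So (A.2) gives
$$\|\tilde r+\beta\Pi y\|/\sqrt d\le Cb\,\mathsf d+b\,o(1)+C|b-1|.\tag{A.14}$$

Combine (A.12)–(A.14) with (A.7) and with $\int_0^sb|F-1|=\delta\int_0^s|\nu|\le C\delta$. The result is
$$\mathsf R(s)\le C\int_0^sb\,\mathsf R+o(1).$$
By Gronwall's inequality, $\mathsf R=o(1)$. Consequently, for $s_1\le s$,
$$\int_{s_1}^s\|\Gamma(\tilde r)\|\le\tfrac12C_2\big(\rho(s)-\rho(s_1)\big)+o(1).\tag{A.15}$$
This is smaller than $K$, so $s_*>T$ by Lemma A.5.

It remains to bound $F$ pointwise. By (A.9) and (A.15),
$$|\log F(s)|\le|\log F(s_1)|+C(s-s_1)+o(1).$$
If $s\le2\epsilon$, take $s_1=0$. Otherwise $b\ge\frac12$ on $[s-\epsilon,s]$, so this interval contains a time $s_1$ with $|F(s_1)-1|\le C\delta/\epsilon$. Hence $F=1+o(1)$ uniformly on $[0,T]$, and (A.13) proves (4).

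**Step 2: the losses on a bounded interval.** For $s\ge s_0/2$, the quantity $|b-1|$ is smaller than every power of $1/d$. By (A.14), $\|\tilde r\|^2/d=\sigma^2\beta^2+o(1)$ uniformly on $[s_0/2,T]$.

We also have $\int_{s_0/2}^T|\bar r|\le C\delta$. So for each $s\in[s_0,T]$ there is a time $s_1\in[s-\sqrt\epsilon,s]$ with $|\bar r(s_1)|\le C\epsilon^{3/2}$. The quantity $\|r\|^2=\|\tilde r\|^2+n\bar r^2$ is nonincreasing. Comparing its values at $s_1$ and $s$ gives $n\bar r(s)^2=o(d)$, that is, $\bar r(s)=o(\epsilon)$. Therefore
$$\mathcal E_n=(1+o(1))\frac{\|r\|^2}{\sigma^2d}=\beta^2+o(1).$$

Any matrix $A$ with $\|A\|\le C/d$ has $\|A\|_F=o(\|A^*\|_F)$, and so
$$\mathcal E(A)=1+o(1)+\big(\tfrac12+o(1)\big)\frac{(\operatorname{tr}A-1)^2}{\epsilon^2}.\tag{A.16}$$
Along the flow,
$$\operatorname{tr}A-1=\bar r+(\bar y-1)+b\,\tau((I-\Sigma)B).$$
Averaging the estimate of Lemma A.3 over the samples gives $\tau((I-\Sigma)B_\rho)=o(\epsilon)$. Since $\|I-\Sigma\|\le C\epsilon$,
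$$|\operatorname{tr}A-1|/\epsilon\le|\bar r|/\epsilon+C\mathsf d+o(1).\tag{A.17}$$
The right side is $o(1)$, which proves (5).

**Step 3: a gradient inequality near the limit.** From now on let $\alpha<2$. Fix $K=C_2\rho_\infty/2+1$ and put $\Phi_\infty=\Phi_{\rho_\infty}$. We claim that there is a constant $c_1>0$ such that, w.h.p.,
$$\|\Gamma(g)\Phi U_0\|_F\ge c_1\|g\|\quad\text{for all }g\text{ and all }\Phi\text{ with }\|\Phi-\Phi_\infty\|\le c_1.\tag{A.18}$$

Condition on the data, and let $u_j$ be the columns of $U_0$. Let $H_j$ be the matrix of the quadratic form $g\mapsto\|\Gamma(g)\Phi_\infty u_j\|^2$. The $H_j$ are independent. The matrix $H=\sum_j\mathbb EH_j$ represents the form $\|\Gamma(g)\Phi_\infty\|_F^2$. By (A.5) and (A.2),
$$\|\Gamma(g)\Phi_\infty\|_F^2\ge c\|\Gamma(g)\|_F^2\ge\tfrac c4\|g\|^2 .$$

We have $\|H_j\|\le\|\Xi\|^2\max_k(\xi_k^T\Phi_\infty u_j)^2$. Replace $H_j$ by zero when this maximum exceeds $\ell^2/m$. By Gaussian tails, this changes $\sum_j\mathbb EH_j$ by $o(1)$. The truncated matrices have norm at most $C\ell^2m^*/m\le L\theta^2$. Applying (T3) to their conjugates by $H^{-1/2}$ gives $\sum_jH_j\succeq H/4$ w.h.p.

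Thus $\|\Gamma(g)\Phi_\infty U_0\|_F\ge c\|\Gamma(g)\|_F$ for all $g$. Replacing $\Phi_\infty$ by $\Phi$ changes the left side by at most $3c_1\|\Gamma(g)\|_F$. Together with (A.2), this proves (A.18) for small $c_1$.

**Step 4: all times.** Put $\varepsilon_T=\beta(\rho(T))+\rho_\infty-\rho(T)$, which tends to zero as $T\to\infty$. The constants in this step do not depend on $T$. Fix a large $T$. By Steps 1 and 2, w.h.p.
$$\|\Phi(T)-\Phi_\infty\|+\|r(T)\|/\sqrt d\le C\varepsilon_T .$$

Let $s_e\in(T,\infty]$ be the first time after $T$ at which $\|\Phi-\Phi_\infty\|=c_1$. We have $\frac d{ds}\|r\|^2=-4b\|\Gamma(r)U\|_F^2$. So (A.18) gives
$$\|r(s)\|\le C\varepsilon_T\sqrt d\,e^{-c(s-T)}\qquad(T\le s<s_e).\tag{A.19}$$

By (A.12) with $\gamma=0$, the integral of $\|\Gamma(\tilde r)\|$ over $[T,\min(s_e,s_*)]$ is at most $C\varepsilon_T+o(1)$. Added to (A.15), this stays below $K$. So $s_*\ge\min(s_e,S)$ by Lemma A.5. Now (A.8) and (A.9) give
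$$\int_T^{\min(s_e,S)}\|G\|\le C\varepsilon_T+o(1).$$

For $S\le s<s_e$ we use the crude bound $\|G\|\le(2\|r\|+|b-1|)/\delta$. Its integral is $o(1)$, by (A.19) and $S=\log^2d$.

It follows that $\|\Phi(s)-\Phi_\infty\|\le C\varepsilon_T$ on $[T,s_e)$. For large $T$ this is below $c_1/2$, so $s_e=\infty$. Then (A.19) and Step 2 give the exponential bound in the theorem.

For all $s\ge T$ we now have $\mathsf d\le C\varepsilon_T$ and $|\bar r|\le\|r\|/\sqrt n\le C\varepsilon_T\epsilon$. By (A.16), (A.17) and (A.19), the errors in (4) and (5) are at most $C\varepsilon_T+o(1)$ on $[T,\infty)$. Let $d\to\infty$ and then $T\to\infty$. $\square$

### A.6 Proof of Theorem 3.1

For symmetric $D$, put $\|D\|_{L^2}^2=\mathbb E(x^TDx)^2=2\|D\|_F^2+(\operatorname{tr}D)^2$. If $D=\sqrt{m^*}(A-A^*)$, then $\mathcal E(A)=(\frac12+o(1))\|D\|_{L^2}^2$.

Fix $R>2/\sqrt\alpha$. The interpolators form a convex set that contains $A^*$. So it suffices to show that w.h.p. no interpolator has $\|D\|_{L^2}=R$. Below, $\zeta>0$ is a small constant, and $c,C$ do not depend on it.

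**Step 1: reduction to a finite set.** Suppose that (A.1) holds and that $A$ is such an interpolator. Then $\operatorname{tr}A\le2$. Draw $p=\lceil m^*/\zeta^2\rceil$ independent vectors from $\mathcal N(0,A)$.

Round their coordinates independently to the grid $(\zeta/\sqrt d)\mathbb Z$, with centered errors of variance exactly $\zeta^2/d$ and modulus at most $2\zeta/\sqrt d$. This can be done by unbiased rounding followed by a lazy symmetric step. Call the rounded vectors $v_j$, and set
$$\hat D=\sqrt{m^*}\Big(\frac1p\sum_{j=1}^pv_jv_j^T-\frac{\zeta^2}dI-A^*\Big).\tag{A.20}$$
Then $\mathbb E\hat D=D$. For every $x$, the variance of $x^T\hat Dx$ is at most $C\zeta^2(x^TAx+\|x\|^2/d)^2$. Average this bound over Gaussian $x$ and over the training set, where $x_k^TAx_k=y_k\le2$. Some realization then satisfies
$$\|\hat D-D\|_{L^2}\le C\zeta,\qquad\frac1n\sum_k(x_k^T\hat Dx_k)^2\le C\zeta^2.\tag{A.21}$$

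Let $\mathcal T$ be the deterministic set of all matrices (A.20) that have grid vectors $v_j$ and satisfy $\big|\|\hat D\|_{L^2}-R\big|\le C\zeta$. Their traces are bounded, so $\frac1p\sum_j\|v_j\|^2\le1+2\zeta^2$ for large $d$. Counting lattice points in a ball gives $\log|\mathcal T|\le C_\zeta n$.

Let $\phi(u)=\min(u^2,1)$. We will show that, w.h.p.,
$$\min_{D\in\mathcal T}\frac1n\sum_k\phi(x_k^TDx_k)\ge c.\tag{A.22}$$
For small $\zeta$ this contradicts (A.21).

**Step 2: freezing the large eigenvalues.** Split each $D\in\mathcal T$ as $D_1+D_2$, where $D_1$ carries the eigenvalues of modulus above $1/\ell$. The rank of $D_1$ is at most $C\ell^2$. Group the matrices according to the eigenvalues and eigenvectors of $D_1$, rounded to precision $d^{-10}$. This gives at most $\exp(Cd\ell^3)=e^{o(n)}$ classes.

Within a class, replace every $D_1$ by that of one fixed member, and compress $D_2$ to the kernel of this fixed $D_1$. Each matrix moves by $O(d^{-8})$, which is negligible in all that follows. We now have
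$$Y_k(D):=x_k^TDx_k=u_k+\operatorname{tr}D+\langle D_2,x_kx_k^T-I\rangle,\qquad u_k=\langle D_1,x_kx_k^T-I\rangle .$$
The variable $u_k$ is common to the class, and it is independent of all the last terms.

Let $H_k$ be independent GOE matrices, normalized by $\operatorname{Var}\langle Q,H_k\rangle=2\|Q\|_F^2$. Define
$$Y_k'(D)=u_k+\operatorname{tr}D+\langle D_2,H_k\rangle .$$
Let $\mathsf m$ and $\mathsf m'$ be the minima over the class of $\frac1n\sum_k\phi(Y_k)$ and $\frac1n\sum_k\phi(Y_k')$. The estimates below are uniform over the classes.

**Step 3: $\mathbb E\mathsf m-\mathbb E\mathsf m'\to0$.** Fix $\lambda>0$. Replacing $\mathsf m$ by the soft minimum
$$-\frac1{\lambda n}\log\sum_De^{-\lambda\sum_k\phi(Y_k(D))}$$
costs at most $C_\zeta/\lambda$, and likewise for $\mathsf m'$. Now replace $Y_k$ by $Y_k'$ one sample at a time. Each replacement changes the expectation by
$$\frac1{\lambda n}\Big(\mathbb E\log\big\langle e^{-\lambda\phi(Y_k)}\big\rangle-\mathbb E\log\big\langle e^{-\lambda\phi(Y_k')}\big\rangle\Big).$$
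Here $\langle\cdot\rangle$ is an average over $D$ whose weights are independent of sample $k$.

Approximate the logarithm uniformly on $[e^{-\lambda},1]$ by a polynomial. It then suffices to show, for each fixed $j$, that
$$\sup_{D^1,\dots,D^j}\Big|\mathbb E\prod_{i\le j}e^{-\lambda\phi(Y_k(D^i))}-\mathbb E\prod_{i\le j}e^{-\lambda\phi(Y_k'(D^i))}\Big|\to0 .$$
Take any sequence of tuples, and pass to a subsequence along which the inner products $\langle D_2^i,D_2^{i'}\rangle$ converge. Every fixed linear combination of the $D_2^i$ has bounded Frobenius norm and operator norm $O(1/\ell)$. By Lyapunov's central limit theorem, the vector $(\langle D_2^i,x_kx_k^T-I\rangle)_i$ has the same limit law as $(\langle D_2^i,H_k\rangle)_i$. The shifts $u_k+\operatorname{tr}D^i$ are independent of both vectors, and the test function is bounded and Lipschitz. So the difference tends to zero.

Letting $\lambda\to\infty$ after $d\to\infty$ completes this step.

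**Step 4: the Gaussian problem.** Put $\gamma=(R-2/\sqrt\alpha)/4$. Fix a set $J$ of at least $(1-\chi)n$ samples, with $\chi$ small. Apply (T4) conditionally on the $u_k$. It compares $\min_D\|(Y_k'(D))_{k\in J}\|$ with
$$\min_D\Big\{\big\|(u_k+\operatorname{tr}D+\sqrt2\|D_2\|_F\,g_k)_{k\in J}\big\|-\langle D_2,H\rangle\Big\},$$
where the $g_k$ are standard Gaussian and $H$ is a GOE matrix.

The entries of the vector in the first term are i.i.d., with second moment $\|D\|_{L^2}^2\ge(R-C\zeta)^2$ and bounded fourth moment. They depend on $D$ only through two bounded scalars. Apply the lower tail inequality for sums of nonnegative variables on a finite net of these scalars, and use $\|g\|\le2\sqrt n$. For small $\zeta$ and $\chi$, the first term is at least $(R-\gamma)\sqrt n$ for all $D$, with probability $1-Ce^{-cn}$.

For the second term, (A.20) gives
$$\mathbb E\max_D\langle D_2,H\rangle\le\sqrt{m^*}(1+2\zeta^2)\,\mathbb E\|H\|+o(1)=(1+2\zeta^2+o(1))\,2\sqrt{m^*d}.$$
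By Gaussian concentration, the maximum is at most $(2/\sqrt\alpha+\gamma)\sqrt n$ with probability $1-e^{-cn}$.

So $\min_D\|(Y_k')_{k\in J}\|>\gamma\sqrt n$ with probability $1-Ce^{-cn}$, where $c$ does not depend on $\chi$. For small $\chi$, a union bound makes this hold for all $J$ at once. On that event, fix any $D$. Either more than $\chi n$ of the $|Y_k'(D)|$ exceed $1$, or we can take $J$ to be the set of the remaining samples. In both cases $\frac1n\sum_k\phi(Y_k')\ge\min(\chi,\gamma^2)$. Hence $\mathbb E\mathsf m'\ge c$.

By Step 3, $\mathbb E\mathsf m\ge c-o(1)$. Changing one sample changes $\mathsf m$ by at most $1/n$. McDiarmid's inequality gives $\mathsf m\ge c/2$ with probability $1-e^{-c'n}$. A union bound over the $e^{o(n)}$ classes proves (A.22). $\square$

### A.7 Proof of Theorem 3.2

Convergence to an interpolator is Theorem 4.1 of [1]. We include a short proof. Almost surely $\Sigma\succ0$, so the trajectory is bounded. By Łojasiewicz's theorem it converges to a critical point $W_\infty$. Put $Q=\nabla E_n(A_\infty)$. Then $QW_\infty=0$, and therefore
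$$\langle Q,A^*\rangle=-\langle Q,A_\infty-A^*\rangle=-2E_n(A_\infty).$$

Suppose that $E_n(A_\infty)>0$. Then $Q$ has negative eigenvalues, all at most $-\lambda$ for some $\lambda>0$. Let $P_-$ project onto their eigenspace, and put $\psi(v)=\|P_-v\|^2-\|(I-P_-)v\|^2$. Choose $t_0$ so that $\|\nabla E_n(A(t))-Q\|\le\lambda/4$ for $t\ge t_0$.

The matrix $W(t_0)$ has rank $d$, so there is a vector $u$ with $\psi(W(t_0)u)>0$. Along $v(t)=W(t)u$, as long as $\psi\ge0$,
$$\frac{d\psi}{dt}\ge2\lambda\|P_-v\|^2-\frac\lambda2\|v\|^2\ge\lambda\psi .$$
This contradicts boundedness. Hence $E_n(A_\infty)=0$, and part (ii) follows from Theorem 3.1.

For part (i), $\mathcal E(A_\infty)\to1$ is (5) with $T=\infty$. By (4), (A.1) and (A.5), w.h.p. $\|A(t)\|\le C\operatorname{tr}A(t)/d$ for all $t\ge0$. This gives the bound on $\operatorname{tr}(PA(t))$. At times when $\operatorname{tr}A\le2$, (A.16) gives $\mathcal E\ge1-o(1)$. At all other times, the trace term of $E$ alone gives $\mathcal E\ge cm^*$. So the infimum tends to $1$. $\square$

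### A.8 Proof of Theorem 5.1

Since $m/d\to\infty$, we have $\|U_0U_0^T-I\|\to0$. Theorem 4.1 then gives
$$\big\|d\,A_\infty-e^{\rho_\infty M}/Z(\rho_\infty)\big\|\to0 .$$
By the Davis–Kahan theorem, it suffices to show that the $m^*$ largest eigenvalues of $M$ are separated from the others, and that their eigenspace has overlap $q$ with $P$. We use the usual Schur complement argument for spiked matrices. Note that $\sigma>1$.

**Reduction to a flat teacher.** Recall $x_k=(a_k,z_k)$ and $y_k^\circ=\|a_k\|^2/m^*$. W.o.p. $|y_k-y_k^\circ|\le L/\sqrt d$. The mean of $\Gamma(y-y^\circ)$ is $\frac{2n}d(A^*-P/m^*)$, which has norm $O(\theta)$. The matrix Bernstein inequality [22], applied to the truncated summands, gives $\|\Gamma(y-y^\circ)\|\le L\theta$. So we may take $h=y^\circ-\mathbf 1$ and condition on $y^\circ$.

Write $M$ in blocks corresponding to $(a_k,z_k)$. By (T1), in operator norm,
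$$M_{11}=\sigma^2I+o(1),\qquad\frac1d\sum_kh_k^2z_kz_k^T=\sigma^2I+o(1).\tag{A.23}$$
By Lemma A.3 and interlacing, the spectral measure of $M_{22}$ converges to the semicircle law.

**The edge of $M_{22}$.** Fix $\eta>0$. Apply (T4) with $u=0$ to the matrix with rows $z_k$. Take for $\mathcal K$ the pairs $(v,w)$ with $\|v\|=1$, $\|w\|\le2\sqrt n$ and $\sum_kh_kw_k^2\ge(2+3\eta)\sigma d$.

W.h.p., every $w$ with $\|w-g\|\le(1+\eta)\sqrt d$ satisfies
$$\sum_kh_kw_k^2\le\sum_kh_kg_k^2+2\|(h_kg_k)_k\|\,\|w-g\|+\|h\|_\infty\|w-g\|^2\le(2+2\eta+o(1))\sigma d .$$
So every pair in $\mathcal K$ has $\|w-g\|>(1+\eta)\sqrt d>\|g'\|$. By (T4), w.h.p. no pair in $\mathcal K$ has $w=(z_k\cdot v)_k$. Hence $\lambda_{\max}(M_{22})\le2\sigma+o(1)$.

**The outliers.** Fix $\lambda>2\sigma$ and $j\in\{1,2\}$. For a unit vector $v\in\mathbb R^{m^*}$, the number $v^TM_{12}(\lambda-M_{22})^{-j}M_{21}v$ is a quadratic form in the variables $a_k\cdot v$. Given the $z_k$, these variables are independent, centered and sub-Gaussian, with variances $1+o(1)$.

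By (A.23), the matrix of this form is positive semidefinite, with rank at most $d$, norm $O(1/d)$ and trace $\sigma^2\tau((\lambda-M_{22})^{-j})+o(1)$. The Hanson–Wright inequality on a net of size $9^{m^*}$ gives
$$M_{12}(\lambda-M_{22})^{-1}M_{21}=\sigma^2\mathsf g(\lambda)I+o(1),\qquad M_{12}(\lambda-M_{22})^{-2}M_{21}=-\sigma^2\mathsf g'(\lambda)I+o(1).$$
Here $\mathsf g$ is the Stieltjes transform of the semicircle law, so that $\lambda=1/\mathsf g+\sigma^2\mathsf g$.

The number of eigenvalues of $M$ above $\lambda$ equals the number of positive eigenvalues of the Schur complement, which is $(\sigma^2-\lambda+\sigma^2\mathsf g(\lambda))I+o(1)$. The scalar factor is decreasing. It vanishes at $\lambda_*=\sigma^2+1>2\sigma$, where $\mathsf g=\sigma^{-2}$. So exactly $m^*$ eigenvalues of $M$ converge to $\lambda_*$, and the others are at most $2\sigma+o(1)$.

A unit vector $(v_1,v_2)$ in the top eigenspace satisfies $v_2=(\lambda_*-M_{22})^{-1}M_{21}v_1+o(1)$. Therefore
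$$\|v_2\|^2=-\sigma^2\mathsf g'(\lambda_*)\|v_1\|^2+o(1)=\frac{\|v_1\|^2}{\sigma^2-1}+o(1).$$
It follows that $\|v_1\|^2\to1-\sigma^{-2}=q$, which is the first claim.

The matrix $q\hat P/m^*+(1-q)I/d$ has trace one. Its relative test error is therefore
$$q^2-2q\,\frac{\operatorname{tr}(\hat PP)}{m^*}+1+o(1)\to1-q^2.\qquad\square$$
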